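# Quantile regression under heterogeneous sparsity: optimal selection below the root-n scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genomic feature may influence a quantitative trait at some quantile levels and not at others. Known oracle theorems identify such a pattern only when the nonzero coefficients are at least of order $n^{-1/2}$. On a fine grid of levels, smoothness of the conditional density forces some coefficients to be much smaller. A polynomial-time method is introduced that has the oracle property in this situation, with the number of covariates $p$ allowed to be exponential in a power of $n$. When the levels have spacing $h$ and zeros occur in runs, a coefficient adjacent to a zero need only be of order $(h\log p/n)^{1/2}$, which can be as small as $(\log p/n)^{2/3}$. The number of levels that can be resolved rises from $(n/\log p)^{1/4}$ to $(n/\log p)^{1/3}$. Both the signal condition and this number are shown to be optimal up to constants.

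## 1. Introduction

A genetic variant can raise the upper quantiles of a trait, such as a lipid level, while leaving the lower quantiles unchanged. Quantile regression (Koenker and Bassett, 1978) at $M$ levels can describe such an effect. The coefficients are then sparse in two ways: most covariates act at no level, and the others may act at only some levels. He et al. (2016) called this heterogeneous sparsity and proposed the penalized estimator Het-QR. For fixed $M$ and suitable penalty weights, they showed that a local minimizer is consistent and removes the zero coefficients when $p$ grows more slowly than $n^{1/2}$. They obtained asymptotic normality when $p$ grows more slowly than $n^{1/6}$, and left the case $p>n$ open.

Theory for $p>n$ has developed along two lines. The first treats one level at a time. Wang et al. (2012) and Fan et al. (2014) established oracle properties for concave penalties. Tan et al. (2022) obtained the strong oracle property for $s$ nonzero coefficients of order $(\log p/n)^{1/2}$, under the scaling $\max(s^2\log p,\,s^{8/3}/\log p)\lesssim n$. Lv and Wang (2026) selected both groups of covariates and members of groups at a single level.

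The second line treats many levels together. Belloni and Chernozhukov (2011) gave uniform rates for the $\ell_1$ penalty. Park et al. (2017) penalized differences between neighboring levels, as Jiang et al. (2014) had done for fixed $p$. Zheng et al. (2015) and Jacobson et al. (2026) recovered the covariates that act somewhere in a range of levels, without identifying the levels at which they act. The latter work requires the largest effect of each active covariate to dominate $(s\log p/n)^{1/2}$.

To our knowledge, all existing guarantees of exact selection need signals at least of order $n^{-1/2}$. This requirement conflicts with heterogeneous sparsity. Suppose that the levels have spacing $h$ and that the conditional density is Lipschitz and bounded below, as in He et al. (2016). Then a coefficient that follows two zeros is necessarily $O(h^2)$; see Lemma 1. A minimum signal of order $(\log p/n)^{1/2}$ is therefore impossible once $1/h\gg(n/\log p)^{1/4}$.

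In this paper we prove the oracle property under a weaker condition. On each short window of levels where a covariate acts, it needs either a coefficient of order $(\log p/n)^{1/2}$ or a *change* of order $(h\log p/n)^{1/2}$. We also prove that no method can improve this order, whatever the shape of the effect on the window.

The gain comes from the Brownian bridge covariance of the quantile scores, whose increments have variance of order $h/n$. This structure is classical; see Koenker and Bassett (1982) and Portnoy (2012). We also use the kernel matrix of Powell (1991), separate subsamples for separate nuisance quantities as in Newey and Robins (2018), and the multi-stage relaxation argument of Zhang (2013). Our contribution is a selection procedure that retains the precision of the increments when $p>n$, together with the matching lower bound.

Section 2 describes the method, Section 3 states its properties, and Section 4 gives two examples. Section 5 contains a discussion.

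## 2. Method

### 2.1 Data and Model

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z)$, where $Z\in\mathbb R^p$. Put $U=(1,Z^T)^T$, with coordinates indexed by $0,\dots,p$. For levels $\tau_1<\dots<\tau_M$, assume that
$$Q_{\tau_m}(Y\mid Z)=U^T\theta_m^*,\qquad m=1,\dots,M.$$
The distribution and the levels may depend on $n$. Define
$$I=\{(m,j):j\ge1,\ \theta^*_{mj}\ne0\},\qquad A_m=\{0\}\cup\{j:(m,j)\in I\}.$$
Let $s=|I|$ and $k=\max_m|A_m|$. Write
$$\ell=\log(p\vee n),\qquad t=(\ell/n)^{1/2}.$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

With $\rho_m(u)=u(\tau_m-1\{u<0\})$, the Het-QR objective is
$$\sum_{m=1}^M\sum_{i=1}^n\rho_m(Y_i-U_i^T\theta_m)+n\lambda_n\sum_{j=1}^p\Big(\sum_{m=1}^M\omega_{mj}|\theta_{mj}|\Big)^{1/2}.\tag{1}$$
Dividing the two tuning conditions in Theorem 3 of He et al. (2016) shows that they require
$$\min_{(m,j)\notin I}\omega_{mj}\Big/\max_{(m,j)\in I}\omega_{mj}\gg n.$$
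Thus their weights must already separate $I$ from its complement. We construct such weights from the data.

Fix an integer $w\ge1$. A *window* is a set $W=\{m_0,\dots,m_0+w-1\}$ of consecutive levels. If $w\ge2$, we assume that the levels have a common spacing $h$. If $w=1$, the levels are arbitrary and we set $h=1$. The main case is $w=2$. For a sequence $x$ indexed by the levels, define
$$\|x\|_W^2=x_{m_0}^2+\frac1h\sum_{m\in W,\ m>m_0}(x_m-x_{m-1})^2.\tag{2}$$
Let $\theta^*_{\cdot j}=(\theta^*_{mj})_m$. The covariates that act on $W$ form the set
$$J_W=\{j\ge1:\|\theta^*_{\cdot j}\|_W>0\}.$$

### 2.2 Implementation

Split the sample into three equal parts $D_1,D_2,D_3$, discarding at most two observations. Let $\mathbb E_r$ denote the average over $D_r$. The algorithm has two tuning parameters, $\lambda$ and $\kappa$.

**Step 1.** Put $\hat\sigma^2=\max_j\mathbb E_1U_j^2$. For each $m$, let $\bar\theta_m$ minimize
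$$\mathbb E_1\rho_m(Y-U^T\theta)+5\hat\sigma t\|\theta\|_1.$$

**Step 2.** With bandwidth $\eta=(t\sqrt h)^{1/2}$, compute
$$G_m=\frac1{2\eta}\mathbb E_2\big[1\{|Y-U^T\bar\theta_m|\le\eta\}UU^T\big],\qquad g_m=\mathbb E_3\big[(1\{Y\le U^T\bar\theta_m\}-\tau_m)U\big],$$
and set $y_m=G_m\bar\theta_m-g_m$.

**Step 3.** For each window $W$, start with $B=\{0\}$ and perform $\lceil\log n\rceil+1$ rounds of the following.

(a) Let $\tilde\theta_{m_0}$ minimize
$$\tfrac12\theta^TG_{m_0}\theta-y_{m_0}^T\theta+\lambda\sum_{j\notin B}|\theta_j|.$$

(b) For the other $m\in W$, in increasing order, let $\tilde\theta_m$ minimize
$$\tfrac12\theta^TG_m\theta-\big\{y_m-(y_{m-1}-G_{m-1}\tilde\theta_{m-1})\big\}^T\theta+\lambda\sqrt h\sum_{j\notin B}|\theta_j-\tilde\theta_{m-1,j}|.\tag{3}$$

(c) Replace $B$ by $\{0\}\cup\{j:\|\tilde\theta_{\cdot j}\|_W>\kappa\}$.

Denote the last fit by $\tilde\theta^W$ and the last set $B\setminus\{0\}$ by $\hat J_W$.

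**Step 4.** Select
$$\hat I=\{(m,j):j\in\hat J_W\text{ for every window }W\ni m\}.$$

**Step 5.** For $A=\{0\}\cup\{j:(m,j)\in\hat I\}$, compute $\{(G_m)_{AA}\}^{-1}(y_m)_A$ and pad it with zeros. Keeping $A$ fixed, repeat this for the other two cyclic permutations of $(D_1,D_2,D_3)$. Let $\hat\theta_m$ be the average of the three vectors.

If a required minimizer or inverse does not exist, the output is set to zero. All the optimization problems are linear or convex quadratic programs.

The essential feature of (3) is that the residual score of the preceding level is subtracted. This cancels the noise shared by the two levels, so that the penalty can be reduced from $\lambda$ to $\lambda\sqrt h$.

## 3. Theoretical Properties

Let $f(y\mid z)$ be the conditional density of $Y$, and put
$$H_m=E\{f(U^T\theta_m^*\mid Z)UU^T\}.$$
Call $j\in J_W$ *strong* on $W$ if $\|\theta^*_{\cdot j}\|_W\ge3\kappa$, and *weak* otherwise. Let $d$ be the largest number of weak covariates on a window.

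In the following conditions, $C_0\ge4$ is a fixed constant. The constant $C_*$ depends only on $C_0$ and $w$, and is specified in the proof.

**(L1)** The levels lie in $[C_0^{-1},1-C_0^{-1}]$. The density $f(y\mid z)$ is bounded by $C_0$ and is $C_0$-Lipschitz in $y$. Almost surely, $f(y\mid Z)\ge C_0^{-1}$ for $U^T\theta_1^*\le y\le U^T\theta_M^*$.

**(L2)** For every unit vector $a$, $E\exp\{(a^TU)^2/C_0^2\}\le2$ and $E(a^TU)^2\ge C_0^{-1}$.

**(L3)** $w\le M\le n$, $\ k^2\ell=o(nh)$, and $\ell\le C_0nh^3$.

**(L4)** The tuning parameters are nonrandom, with $\lambda\ge C_*t$ and $\kappa\ge C_*(1+d)^{1/2}\lambda$.

**(L5)** $d=0$, and every zero slope $\theta^*_{mj}$ has a window $W\ni m$ with $j\notin J_W$.

Condition (L1) corresponds to the density condition of He et al. (2016). Condition (L2) replaces their bounded entries by a sub-Gaussian design. We need no irrepresentable condition and no sparsity of $H_m^{-1}$. Since $d\le wk$, condition (L4) can always be met.

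Condition (L5) is used only for exact recovery. When $\lambda$ and $\kappa$ are of order $t$, it says that nonzero window norms exceed a constant multiple of $t$, and that zeros occur in runs of length at least $w$. For $w=1$ it is the usual minimum signal condition. The proofs are given in the Appendix.

**Theorem 1.** *Under (L1)–(L4), with probability tending to one, the minimizers in Step 3 exist and*
$$\max_W\max_{0\le j\le p}\|\tilde\theta^W_{\cdot j}-\theta^*_{\cdot j}\|_W\le C(t+\sqrt d\,\lambda),$$
*where $C$ depends only on $C_0$ and $w$.*

When $d=0$ and $w\ge2$, Theorem 1 estimates every difference between adjacent coefficients to within $C(h\ell/n)^{1/2}$. A coefficient next to a zero is such a difference, so it is estimated with this accuracy.

**Theorem 2.** *Under (L1)–(L4), with probability tending to one,*
$$\{j:j\text{ is strong on }W\}\subseteq\hat J_W\subseteq J_W\quad\text{for every window }W.$$
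*If (L5) also holds, then $P(\hat I=I)\to1$.*

Theorem 2 gives the strong oracle property for Het-QR. Take $\omega_{mj}=0$ on $\hat I$ and $\omega_{mj}=\infty$ elsewhere, with $\infty\cdot0=0$. On the event $\hat I=I$, for every $\lambda_n>0$, the global minimizers of (1) are exactly the quantile regression fits on the true support.

For the next theorem, let $\hat\theta_I$ and $\theta_I^*$ collect the coordinates in $A_1,\dots,A_M$. Let $H_I$ be block diagonal with blocks $(H_m)_{A_mA_m}$, and let $\Sigma$ have blocks
$$\Sigma_{mm'}=(\tau_m\wedge\tau_{m'}-\tau_m\tau_{m'})E(U_{A_m}U_{A_{m'}}^T).$$

**Theorem 3.** *Assume (L1)–(L5), and either $h\ell=O(1)$ or $k^2\ell^3=o(n)$. Then*
$$\|\hat\theta-\theta^*\|=O_p\big(\{(s+M)/n\}^{1/2}\big).$$
*For nonrandom $b=(b_1^T,\dots,b_M^T)^T\ne0$ with $\sum_m\|b_m\|=O\{(b^T\Sigma b)^{1/2}\}$,*
$$\sqrt n\,(b^T\Sigma b)^{-1/2}\,b^TH_I(\hat\theta_I-\theta^*_I)\to N(0,1)\quad\text{in distribution.}$$

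The condition on $b$ holds for every contrast at a single level. It holds for all $b$ when the levels are fixed, because $\Sigma$ is a principal submatrix of $(\tau_m\wedge\tau_{m'}-\tau_m\tau_{m'})_{m,m'}\otimes E(UU^T)$. With fixed levels and $w=1$, we therefore obtain the three conclusions of He et al. (2016) for $\hat\theta$ under $s^2\ell^3=o(n)$, with $s$ replacing $p$ in the rate.

The last theorem shows that (2) is the right measure of signal strength.

**Theorem 4.** *Let $p\ge2$ and let the levels lie in $[C_0^{-1},1-C_0^{-1}]$. There are $c,C>0$, depending only on $C_0$ and $w$, with the following property. For every window $W$ and every nonzero $x\in\mathbb R^W$ with $\|x\|_W\le ch^{3/2}$, there are laws $P_1,\dots,P_p$ satisfying (L1) and (L2) such that:*

*(i) under $P_j$, only covariate $j$ is active and its coefficients on $W$ equal $x$; if $x_{m_0}=0$, they vanish outside $W$;*

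*(ii) every estimator $\tilde J$ of $J_W$ based on $n$ observations satisfies*
$$\max_jP_j(\tilde J\ne J_W)\ge1-\frac{Cn\|x\|_W^2+\log2}{\log p}.$$

To compare this with Theorem 2, suppose that $p$ is at least a positive power of $n$, $w\ge2$ and $M\ge2w+1$. Consider a single nonzero coefficient $\beta$ at level $w+1$. The zeros occur in runs of length at least $w$, and every nonzero window norm is of order $|\beta|/\sqrt h$.

Under (L3), recovery is possible when $|\beta|\ge C(h\ell/n)^{1/2}$. When $|\beta|=o\{(h\ell/n)^{1/2}\}$, the worst-case error probability of every method tends to one. If $nh^3=o(\ell)$, the same failure occurs with $|\beta|$ of order $h^2$, the largest order that (L1) and (L2) permit. Hence both the signal condition and the last inequality in (L3) are optimal up to constants.

## 4. Examples

We first consider a covariate that acts only above a certain level. Let the $Z_j$ be independent random signs. Independently, let $V$ have the trapezoidal density that equals one on $[1/8,7/8]$ and vanishes outside $[-1/8,9/8]$. Take levels in $[1/4,3/4]$ with spacing $h$, let $\sigma$ be an interior level, and set
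$$Y=V+\tfrac18Z_1(V-\sigma)_+^2+\sum_{j=2}^{k-1}Z_j.$$
Conditions (L1) and (L2) hold, and the coefficient of $Z_1$ is $(\tau-\sigma)_+^2/8$. For $w=2$, its nonzero window norms are at least $h^{3/2}/8$. Theorem 2 therefore gives exact recovery with $h=C(\ell/n)^{1/3}$, for $C$ large and $k=o\{(n/\ell)^{1/3}\}$.

The smallest nonzero coefficient is of order $(\ell/n)^{2/3}$. If $\ell=o(n^{1/4})$, this is $o(n^{-1/2})$. By Theorem 3, even the fit $\hat\theta_m$ on the correct support then gives it the wrong sign with probability tending to $1/2$. The difference estimate of Theorem 1 gives the correct sign with probability tending to one.

We next locate an onset that need not lie on the grid. Let $k$ be bounded and $w=2$. Then (L4) holds with $\kappa$ of order $t$, without any signal assumption. Suppose that the coefficient function $\gamma_j(\tau)$ vanishes up to an interior point $\sigma$. Suppose also that
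$$\gamma_j'(\tau)\ge c(\tau-\sigma)^{\alpha-1}$$
on a fixed right neighborhood of $\sigma$, for some $\alpha\ge2$. Assume $\ell=o(n)$, take $h=(\ell/n)^{1/(2\alpha-1)}$, and let $\hat\sigma$ be the upper level of the first window with $j\in\hat J_W$.

A window in this neighborhood that starts at least $Kh$ beyond $\sigma$ has norm at least $cK^{\alpha-1}t$. For a large constant $K$, covariate $j$ is strong on it. Theorem 2 then gives
$$0<\hat\sigma-\sigma\le C(\ell/n)^{1/(2\alpha-1)}$$
with probability tending to one. In comparison, the coefficient $(\tau-\sigma)_+^\alpha$ reaches the usual threshold $t$ only at distance $(\ell/n)^{1/(2\alpha)}$.

## 5. Discussion

Joint analysis of several quantiles is often motivated by borrowing strength across levels. Our results quantify this benefit for heterogeneous sparsity. At the edge of a run of zeros, selection behaves as though the sample size were $n/h$.

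The assumption that zeros occur in runs cannot be dropped. With $V$ and $Z$ as in Section 4, take
$$Y=V+Z_1\{(V-\tau_m)/2+\epsilon\}.$$
For $w\ge2$, every window norm of the first covariate is at least $\sqrt h/2$. There is an isolated zero when $\epsilon=0$ and no zero for small $\epsilon>0$. For each $n$, the two sampling laws merge in total variation as $\epsilon\to0$.

Our conclusions for Het-QR concern the weights constructed here, and we make no claim for the reciprocal weights of He et al. (2016). Theorem 3 concerns the estimator of Step 5. The constants have not been optimized, and we have not studied data-driven tuning or finite-sample performance.

## Appendix

### Preliminary lemmas

The letters $c,C$ denote positive constants that depend only on $C_0$ and $w$, and $n$ is taken sufficiently large. Put
$$\mu=\sqrt k\,t,\qquad\varepsilon=\eta+\mu/\sqrt\eta,\qquad\delta=\eta\mu+t\sqrt\mu,\qquad\|x\|_*=\|x\|+\|x\|_1/\sqrt k.$$
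Since $\eta^2=t\sqrt h$, condition (L3) gives
$$t\le\mu=o(\eta),\qquad\eta\to0,\qquad\eta\le Ch,\qquad t\le C\eta^{3/2}.\tag{A.1}$$
It follows that
$$\varepsilon=o(\sqrt\eta)=o(\sqrt h),\qquad\delta=o(t\sqrt h),\qquad t\varepsilon+\varepsilon^2\mu+\mu^2+t^2\le C\eta\mu.\tag{A.2}$$

Call an event *negligible* if its probability is at most $Ce^{-3\ell}$. A union of $O\{M(p+1)\}$ negligible events has probability tending to zero.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $E|\xi|^r\le r!\,vK^{r-2}$ for all integers $r\ge2$, then the mean $\bar\xi$ of $n/3$ independent copies satisfies
$$P\big\{|\bar\xi-E\xi|>C(\sqrt{vx/n}+Kx/n)\big\}\le2e^{-x}.\tag{A.3}$$

**Lemma 1.** *Under (L1) and (L2), the eigenvalues of $H_m$ lie in $[c,C]$, and for every $e$,*
$$\big\|E[(1\{Y\le U^T(\theta_m^*+e)\}-\tau_m)U]-H_me\big\|\le C\|e\|^2.\tag{A.4}$$
*If the levels have spacing $h$, then*
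$$\|H_m-H_{m-1}\|\le Ch,\qquad\|\theta^*_{m+1}-2\theta^*_m+\theta^*_{m-1}\|\le Ch^2.$$

*Proof.* The eigenvalue bounds follow directly from the conditions. By the Lipschitz property of $f$, the inner product of the vector in (A.4) with a unit vector $a$ is at most $C_0E\{|a^TU|(e^TU)^2\}\le C\|e\|^2$.

On $[\tau_1,\tau_M]$, the conditional quantile function $q$ has derivative $1/f(q\mid Z)$. This derivative is bounded by $C_0$ and is $C_0^4$-Lipschitz. Hence the densities at adjacent quantiles differ by at most $C_0^2h$, which bounds $H_m-H_{m-1}$. Also,
$$|U^T(\theta^*_{m+1}-2\theta^*_m+\theta^*_{m-1})|\le C_0^4h^2\quad\text{almost surely.}$$
Squaring, taking expectations and using (L2) gives the last claim. ∎

The next lemma is a version of the rate bound of Belloni and Chernozhukov (2011). Write $e_m=\bar\theta_m-\theta_m^*$.

**Lemma 2.** *With probability tending to one, $\max_m\|e_m\|_*\le C\mu$.*

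*Proof.* Put $\lambda_0=5\hat\sigma t$. By (A.3), $\lambda_0\le Ct$ with probability tending to one. Apply Hoeffding's inequality conditionally on the design. Outside an event of probability at most $2M(p+1)e^{-4\ell}$, all the subgradients
$$\mathbb E_1[(1\{Y\le U^T\theta^*_m\}-\tau_m)U]$$
have sup-norm at most $\lambda_0/2$. Suppose that the objective of Step 1 is no larger at $\theta^*_m+e$ than at $\theta^*_m$. Convexity of the loss then gives $\|e_{A_m^c}\|_1\le3\|e_{A_m}\|_1$, and hence
$$\|e\|_1\le4\sqrt k\|e\|.\tag{A.5}$$

Define
$$\Gamma_m(r)=\sup_{\|e\|_1\le r}\big|(\mathbb E_1-E)\{\rho_m(Y-U^T\theta_m^*-U^Te)-\rho_m(Y-U^T\theta_m^*)\}\big|.$$
Let $\varsigma$ denote independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $u>0$,
$$Ee^{u\Gamma_m(r)}\le Ee^{4ur\|\mathbb E_1(\varsigma U)\|_\infty}\le2(p+1)e^{Cu^2r^2/n}.$$
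Thus $\Gamma_m(r)\le Crt$ outside a negligible event. Take $r=4\sqrt kK\mu$, where $K$ is a constant.

Suppose that $\|e_m\|>K\mu$, and rescale $e_m$ to a vector $e$ of norm $K\mu$. By convexity, the objective at $\theta^*_m+e$ is no larger than at $\theta_m^*$, so (A.5) holds. Integrating (A.4), and using $\mu\to0$, shows that the population excess loss at $e$ is at least $cK^2\mu^2$. Therefore
$$cK^2\mu^2\le\Gamma_m(r)+\lambda_0r\le CK\mu^2,$$
which is false for large $K$. So $\|e_m\|\le K\mu$, and (A.5) completes the proof. ∎

**Lemma 3.** *Condition on $D_1$, and suppose that the bound of Lemma 2 holds. For fixed $m$ and fixed vectors $a,b$, outside a negligible event,*
$$|a^T(G_m-H_m)b|\le C\eta\|a\|\|b\|.\tag{A.6}$$
*Outside a negligible event, we also have*
$$|a^T(G_m-H_m)b|\le C\varepsilon\|a\|_*\|b\|_*\quad\text{for all }a,b.\tag{A.7}$$

*Proof.* The average of $f(\cdot\mid Z)$ over $[U^T\bar\theta_m-\eta,U^T\bar\theta_m+\eta]$ differs from $f(U^T\theta_m^*\mid Z)$ by at most $C_0(\eta+|U^Te_m|)$. By Hölder's inequality and (L2),
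$$\|E(G_m\mid D_1)-H_m\|\le C(\eta+\mu)\le C\eta.$$

For unit $a,b$, a summand of $a^TG_mb$ has $r$th absolute moment at most $r!\,C^r\eta^{1-r}$. Hence (A.3) applies with $v=K=C/\eta$. Taking $x=3\ell$ gives a deviation of at most $C(t/\sqrt\eta+t^2/\eta)\le C\eta$. This proves (A.6).

Now take a $1/4$-net of the unit sphere on each set of $k$ coordinates. There are at most $\{9(p+1)\}^{2k}$ pairs of net points. Taking $x=Ck\ell$ bounds the deviation, uniformly over $k$-sparse unit $a,b$, by
$$C(\mu/\sqrt\eta+\mu^2/\eta)\le C\varepsilon.$$
For a general vector, sort the entries by magnitude and divide them into blocks of size $k$. The Euclidean norms of the blocks sum to at most its norm $\|\cdot\|_*$. This gives (A.7). ∎

Let $\mathcal E$ be the event that the bound of Lemma 2 and (A.7) hold for all $m$. It is determined by $(D_1,D_2)$, and $P(\mathcal E)\to1$. Put
$$S_m=\mathbb E_3[(1\{Y\le U^T\theta_m^*\}-\tau_m)U].$$
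For $A\supseteq A_m$ with $|A|\le wk$, the matrix $(G_m)_{AA}$ is invertible on $\mathcal E$. Let $\theta_m^A$ be $\{(G_m)_{AA}\}^{-1}(y_m)_A$ padded with zeros. Its residual score
$$o_m^A=y_m-G_m\theta_m^A$$
vanishes on $A$.

**Lemma 4.** *Fix $m$, such a set $A$, a unit vector $a\in\mathbb R^A$, and an index $j\notin A$. Write $H=H_m$ and $S=S_m$. On $\mathcal E$, outside a negligible event,*
$$\big|a^T(\theta_m^A-\theta_m^*)_A+a^TH_{AA}^{-1}S_A\big|\le C\delta,\qquad\big|o^A_{mj}+S_j-H_{jA}H_{AA}^{-1}S_A\big|\le C\delta.$$

*Proof.* Write $G=G_m$, $\zeta=y_m-G\theta_m^*$ and $X=g_m-E(g_m\mid D_1)-S$. By (A.4),
$$\zeta=-S-X+(G-H)e_m+R,\qquad\|R\|\le C\mu^2.$$
Since $\theta_m^*$ is supported on $A$,
$$(\theta_m^A-\theta_m^*)_A=G_{AA}^{-1}\zeta_A,\qquad o^A_{mj}=\zeta_j-G_{jA}G_{AA}^{-1}\zeta_A.$$
Each expression in the lemma thus has the form $\hat v^T\zeta+v^TS$. Here $\hat v$ is a function of $G$, and $v$ is the same function of $H$. By Lemma 1 and (A.7), $\|v\|\le C$. Also, $\hat v-v$ is supported on $A$ and satisfies $\|\hat v-v\|_*\le C\varepsilon$. We have
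$$\hat v^T\zeta+v^TS=-(\hat v-v)^TS-\hat v^TX+v^T(G-H)e_m+(\hat v-v)^T(G-H)e_m+\hat v^TR.$$

Given $(D_1,D_2)$, the first two terms are centered averages over $D_3$. By (A.3), the first is at most $C\varepsilon t$ in absolute value. Before centering, a summand of the second has $r$th absolute moment at most
$$C_0E\big(|\hat v^TU|^r|U^Te_m|\,\big|\,D_1,D_2\big)\le r!\,C^r\mu.$$
The second term is therefore bounded by $C(t\sqrt\mu+t^2)$. The third is bounded by $C\eta\mu$ by (A.6), the fourth by $C\varepsilon^2\mu$ by (A.7), and the fifth by $C\mu^2$. Now apply (A.2). ∎

For a window $W$, take $A=\{0\}\cup J_W$, so that $|A|\le wk$. For $m\in W$, define
$$\nu_{mj}=\begin{cases}\theta^A_{mj}-\theta^*_{mj},&j\in A,\\ o^A_{mj},&j\notin A.\end{cases}$$

**Lemma 5.** *There is a constant $C_1$ such that, with probability tending to one, $\|\nu_{\cdot j}\|_W\le C_1t$ for all $W$ and $j$.*

*Proof.* By Lemma 4 and a union bound, $|\nu_{mj}+v_{mj}^TS_m|\le C\delta$ for all $W,m,j$. Here $v_{mj}$ is the nonrandom vector $v$ in the preceding proof. The set $A$ is the same throughout the window, so Lemma 1 gives
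$$\|v_{mj}\|\le C,\qquad\|v_{mj}-v_{m-1,j}\|\le Ch.$$
By (A.3), $|v_{m_0j}^TS_{m_0}|\le Ct$ outside a negligible event. For $m>m_0$,
$$v_{mj}^TS_m-v_{m-1,j}^TS_{m-1}=v_{mj}^T(S_m-S_{m-1})+(v_{mj}-v_{m-1,j})^TS_{m-1}.$$
The first term is an average of copies of
$$\big(1\{U^T\theta^*_{m-1}<Y\le U^T\theta_m^*\}-h\big)v_{mj}^TU.$$
Given $Z$, the indicator is Bernoulli with mean $h$. The $r$th absolute moment is therefore at most $r!\,C^rh$. By (A.3), outside a negligible event, the two terms are bounded by $C(t\sqrt h+t^2)$ and $Cht$, respectively.

Since $\delta=o(t\sqrt h)$ and $t^2\le Ct\sqrt h$, a union bound yields
$$|\nu_{m_0j}|\le Ct,\qquad|\nu_{mj}-\nu_{m-1,j}|\le Ct\sqrt h$$
for all $W$, $j$ and $m>m_0$. Substituting in (2) proves the lemma. ∎

**Lemma 6.** *Suppose that $\mathcal E$ and the bound of Lemma 5 hold, and that $\lambda\ge4C_1t$. Fix $W$ and put $A=\{0\}\cup J_W$. For every set $B\ni0$ with $|B\setminus A|\le wk$, the minimizers in Step 3(a) and (b) exist. Every choice of them satisfies*
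$$\sum_{j=0}^p\|\tilde\theta_{\cdot j}-\theta^A_{\cdot j}\|_W^2\le C_2\lambda^2|A\triangle B|$$
*for a constant $C_2$.*

*Proof.* Put $N=|A\triangle B|$, $T=A\cup B$ and $\Delta_m=\tilde\theta_m-\theta_m^A$. Then $N\le|T|\le2wk$, and
$$\|u\|_*\le C\|u\|+\|u_{T^c}\|_1/\sqrt k\quad\text{for all }u.\tag{A.8}$$
Set $h_{m_0}=1$ and $h_m=h$ for $m>m_0$. In this proof, quantities with index $m_0-1$ are zero. We argue by induction along the window, assuming that $\|\Delta_{m-1}\|_*\le C\lambda\sqrt N$.

In the objective for level $m$, substitute
$$\theta=\theta_m^A+\Delta_{m-1}+\sqrt{h_m}\,u.$$
Subtract the value at $u=0$ and divide by $h_m$. The result is
$$\Psi(u)=\tfrac12u^TG_mu-u^Tv+\frac{u^T(G_m-G_{m-1})\Delta_{m-1}}{\sqrt{h_m}}+\lambda\sum_{j\notin B}(|z_j+u_j|-|z_j|),$$
where
$$v=(o_m^A-o^A_{m-1})/\sqrt{h_m},\qquad z=(\theta^A_m-\theta^A_{m-1})/\sqrt{h_m}.$$

The vector $z$ is supported on $A$. The vector $v$ vanishes on $A$, and $\|v\|_\infty\le\lambda/4$ by Lemma 5. Hence the second and fourth terms of $\Psi$ sum to at least
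$$\tfrac34\lambda\|u_{T^c}\|_1-\lambda\sqrt N\|u\|.$$

The third term is zero when $m=m_0$. Otherwise, by Lemma 1 and (A.7), its absolute value is at most
$$C\sqrt h\,\|u\|\|\Delta_{m-1}\|+C\varepsilon h^{-1/2}\|u\|_*\|\Delta_{m-1}\|_*\le C\lambda\sqrt N\|u\|+\tfrac14\lambda\|u_{T^c}\|_1.$$
The last step uses (A.8), $N\le2wk$ and $\varepsilon=o(\sqrt h)$. Thus
$$\Psi(u)\ge\tfrac12u^TG_mu+\tfrac12\lambda\|u_{T^c}\|_1-C\lambda\sqrt N\|u\|.\tag{A.9}$$

Suppose that $\Psi(u)\le0$. Since $G_m$ is positive semidefinite, (A.9) and (A.8) give $\|u\|_*\le C\|u\|$. Lemma 1 and (A.7) then give $u^TG_mu\ge c\|u\|^2$. Using (A.9) again, we obtain $\|u\|_*\le C\lambda\sqrt N$.

The set $\{\Psi\le0\}$ is therefore nonempty and compact. A minimizer $u_m$ exists, and every minimizer obeys this bound. The identity $\Delta_m=\Delta_{m-1}+\sqrt{h_m}\,u_m$ continues the induction. The constants stay bounded because there are only $w$ steps. Finally, the sum in the lemma equals $\sum_{m\in W}\|u_m\|^2$. ∎

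### Proof of the theorems

**Proof of Theorems 1 and 2.** Take $C_*=\max(1,4C_1,2\sqrt{C_2})$. Work on the intersection of $\mathcal E$ with the event of Lemma 5. Fix a window and let $A=\{0\}\cup J_W$.

Call $j$ a *mistake* of $B$ if $j\in B\setminus A$, or if $j$ is strong and $j\notin B$. Let $N_r$ be the number of mistakes after $r$ rounds. Then $N_0\le wk$, and the current set satisfies $|A\triangle B|\le N_r+d$.

Every mistake $j$ after the next round satisfies
$$\|\tilde\theta_{\cdot j}-\theta^A_{\cdot j}\|_W\ge\kappa.$$
For $j\notin A$, this holds because $\theta^A_{\cdot j}=0$. For a strong $j$ that is omitted, Lemma 5 bounds the left side below by $3\kappa-C_1t-\kappa\ge\kappa$.

If $N_r\le wk$, Lemma 6 and (L4) therefore give
$$N_{r+1}\le\frac{C_2\lambda^2}{\kappa^2}(N_r+d)\le\frac{N_r+d}{4(1+d)}\le\frac{\max(N_r,1)}4.$$
So Lemma 6 applies in every round. The $N_r$ are integers and $wk\le n$, so $N_r=0$ for $r\ge\lceil\log n\rceil$. This proves the inclusions in Theorem 2.

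The last round starts with $|A\triangle B|\le d$. Lemmas 5 and 6 now give
$$\|\tilde\theta^W_{\cdot j}-\theta^*_{\cdot j}\|_W\le C_1t+(C_2d)^{1/2}\lambda,$$
which proves Theorem 1.

Under (L5), $\hat J_W=J_W$ for all $W$. If $(m,j)\in I$, then $j\in J_W$ for every $W\ni m$. If $(m,j)\notin I$, then (L5) supplies a window $W\ni m$ with $j\notin J_W$. Hence $\hat I=I$. ∎

**Proof of Theorem 3.** We first check that $\sqrt n\,\delta\to0$. If $h\ell=O(1)$, this follows from $\delta=o(t\sqrt h)$. If $k^2\ell^3=o(n)$, it follows from
$$n\delta^2\le2n(kt^3\sqrt h+\sqrt k\,t^3)\le4k\ell^{3/2}/\sqrt n.$$

By Theorem 2, Step 5 uses the sets $A_m$ with probability tending to one. Apply Lemma 4 to each of the three cyclic permutations. The three scores $S_m$ average to the score over all three parts. Let $\bar S_I$ collect the coordinates of these averages in $A_1,\dots,A_M$.

Taking $a$ in Lemma 4 to be each coordinate vector gives, with probability tending to one,
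$$\|\hat\theta_I-\theta_I^*+H_I^{-1}\bar S_I\|_\infty\le C\delta.$$
This vector has $s+M$ coordinates, and $E\|H_I^{-1}\bar S_I\|^2\le C(s+M)/n$. The rate follows.

Next take $a$ proportional to $(H_m)_{A_mA_m}b_m$ at each level. With $\sigma_b^2=b^T\Sigma b$, this gives
$$b^TH_I(\hat\theta_I-\theta_I^*)=-b^T\bar S_I+O_p\Big(\delta\sum_m\|b_m\|\Big)=-b^T\bar S_I+o_p(\sigma_b/\sqrt n).$$
The variable $b^T\bar S_I$ is an average of independent centered variables with variance $\sigma_b^2$. By Minkowski's inequality and (L2), their third absolute moments are at most $C(\sum_m\|b_m\|)^3=O(\sigma_b^3)$. Lyapunov's theorem completes the proof. ∎

**Proof of Theorem 4.** Put $a=1/(2C_0)$. Let $V$ have the trapezoidal density that equals one on $[a,1-a]$ and vanishes outside $[-a,1+a]$. This density is $C_0$-Lipschitz, and $P(V\le v)=v$ on $[a,1-a]$. Let $Z$ consist of independent random signs, independent of $V$. Then (L2) holds.

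Choose a smooth function $\chi$ supported on $[a,1-a]$ and equal to one on $[2a,1-2a]$. Choose a smooth function $\phi$ supported on $[-a,a]$ with $\phi(0)=1$. Define
$$\gamma(v)=x_{m_0}\chi(v)+\sum_{m\in W}(x_m-x_{m_0})\,\phi\Big(\frac{v-\tau_m}h\Big).$$
This function is supported on $[a,1-a]$. It equals $x_m$ at the levels in $W$ and $x_{m_0}$ at the other levels. Since $|x_m-x_{m_0}|\le\sqrt{wh}\,\|x\|_W$,
$$\|\gamma'\|_\infty+\|\gamma''\|_\infty\le Ch^{-3/2}\|x\|_W\le\tfrac12,\qquad\int\gamma'(v)^2dv\le C\|x\|_W^2,$$
provided that the constant $c$ in the theorem is small enough.

Let $P_0$ be the law of $(V,Z)$, and let $P_j$ be the law of $(V+Z_j\gamma(V),Z)$. The map $v\mapsto v+Z_j\gamma(v)$ is increasing. It maps $[a,1-a]$ onto itself and fixes all other points. Under $P_j$, the conditional quantile at $\tau_m$ is therefore $\tau_m+Z_j\gamma(\tau_m)$, which proves (i).

On $[a,1-a]$, the conditional density at $v+Z_j\gamma(v)$ is $1/\{1+Z_j\gamma'(v)\}$. It lies in $[2/3,2]$, is $4$-Lipschitz, and equals one at both endpoints. Thus (L1) holds.

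The Kullback–Leibler divergence is at most the chi-squared divergence. A change of variables gives
$$\mathrm{KL}(P_j\,\|\,P_0)\le E\int\frac{\gamma'(v)^2}{1+Z_j\gamma'(v)}\,dv\le C\|x\|_W^2.$$
If $j$ is drawn uniformly from $\{1,\dots,p\}$, the mutual information between $j$ and the sample is consequently at most $Cn\|x\|_W^2$. Since $J_W=\{j\}$ under $P_j$, Fano's inequality gives (ii). ∎
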